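# Bootstrap Corrections for the Overfitting Bias of Random Forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks what the resampled residuals contribute to the bootstrap bias correction of Hooker and Mentch. We study subsampled forests of CART trees with leaves of bounded size, no sample splitting, and an arbitrarily small fixed fraction of random cuts. We show that such a forest converges to the regression function plus a bias that depends only on the conditional law of the noise. Resampled residuals reproduce this bias in the second forest. With independent and identically distributed noise, the correction as published nevertheless leaves the bias exactly unchanged. Once the residuals are centered, it is consistent for every bounded atomless noise law. A local version, with the same number of trees, is also consistent under heteroscedasticity.

## 1 Introduction

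This paper determines the large-sample limit of the bias-corrected random forest of [1]. That method adds resampled residuals to the fitted values of a random forest [2], grows a second forest on the result, and subtracts the difference between the two. If the splits ignore the responses, the resampled residuals average out to their mean, and drawing them achieves nothing more. Greedy trees, however, react to noise. We ask whether the residuals allow the bootstrap to detect, and remove, the bias that comes from this reaction.

The question requires a theory of trees that choose their splits and average a few points per leaf using the same responses. Most analyses avoid this case. They use separate or nearly separate data for the two tasks [3, 4], or let the leaves grow [5, 6]. Consistency of fully grown subsampled forests was obtained in [7] for additive models with Gaussian noise, under a further assumption on the dependence between noise and partition. Skewed noise is known to cause trouble: [3] gives a simulation with biased predictions, and [8] proves an asymptotic bias in a one-dimensional example. As for corrections, [1] bounds only the Monte Carlo error. For the related method that fits a second forest to the residuals, [9] proves asymptotic normality about the mean of the estimator, assuming that the variability of the first stage can be ignored in the second. To our knowledge, the limit of such a forest under general noise has not been identified, with or without a correction.

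We identify both limits for trees that make occasional random cuts. The forest estimates a location functional $\Phi$ of the conditional distribution, which in general differs from the mean. The same functional governs the bootstrap forest. It follows that centering the residuals, which [1] mentions as a variant but omits from its algorithm, decides whether the corrected forest is consistent. This gives a consistency theorem for greedy trees with bounded leaves that needs no honesty, additivity or symmetry, and no assumption on the dependence between noise and partition.

## 2 The Residual Bootstrap and Greedy Trees

Let $(X_i,Y_i)$, $i\le n$, be independent and identically distributed, with $X_i$ having a continuous positive density $\rho$ on $[0,1]^d$. Write $P_x$ for the law of $Y$ given $X=x$, and $F(x)$ for its mean. We call a family $(P_x)$ *regular* if it is weakly continuous in $x$, is supported on a fixed bounded interval, and consists either of atomless laws or of laws on $\{0,1\}$.

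Fix a leaf size $\ell\ge1$, a value of `mtry` and a number $\alpha\in(0,1)$. A node is a box together with the data in it. If it holds at most $\ell$ points, it is a leaf and predicts their mean response (zero if there are none). Otherwise it is split as follows.

- With probability $1-\alpha$, make a *greedy cut*. Draw `mtry` coordinates at random. Among midpoints between consecutive observations in these coordinates, take the one with the largest *gain*, or decrease in the sum of squares. Break ties uniformly.
- With probability $\alpha$, make a *random cut*. Draw one coordinate uniformly, and a threshold uniformly between its smallest and largest values in the node.

The random cut is that of [10], and a similar mixture of random and greedy cuts appears in [11]. The forest $\hat F_B$ averages $B$ such trees, each grown on $m$ observations drawn without replacement.

Let $\hat\epsilon^o_i$ be $Y_i$ minus the average prediction at $X_i$ of the trees that did not use observation $i$, an empty average being zero. The correction of [1] is:

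1. For each of $B_o$ new trees, draw fresh $\epsilon^*_1,\dots,\epsilon^*_n$ with replacement from the $\hat\epsilon^o_i$. Grow the tree on $m$ of the pairs $(X_i,\hat F_B(X_i)+\epsilon^*_i)$.
2. Average these trees to obtain $\hat F^o$, and return $\hat F^c=2\hat F_B-\hat F^o$.

## 3 A Centered Residual Bootstrap for Ensembles

We compare $\hat F^c$ with two estimates that differ from it only in how the $\epsilon_i^*$ are drawn.

1. For $\hat F^{\rm cen}$, subtract from the residuals their mean $\bar\epsilon^o$ before resampling.
2. For $\hat F^{\rm loc}$, divide $[0,1]^d$ into cubes of side $\delta_n$, where $\delta_n\to0$ and $n\delta_n^d\to\infty$. Center the residuals within each cube, and draw $\epsilon^*_i$ from the cube that contains $X_i$.

Both devices are classical. Centering is stressed for linear models in [12], and local resampling appears in [13]. Neither requires additional trees. Since trees commute with shifts of the response, $\hat F^{\rm cen}=\hat F^c+\bar\epsilon^o$.

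## 4 Limits and Theoretical Properties

Throughout, $m,B,B_o\to\infty$ and $m/n\to0$. Some subsampling is natural, since with full bootstrap samples the variance of a deep forest need not vanish [8]. We write $\hat F\to f$ when $E\int(\hat F-f)^2dx\to0$.

Let $G$ be a law of bounded support. Grow one tree $T$ on a Poisson process of intensity $\lambda$ in $[0,1]^d$ with independent responses from $G$, and put
$$\Phi_\lambda(G)=E\int T(x)\,dx .$$
Our first result shows that this pure-noise experiment determines the limit of the forest in every regular problem. Proofs are in the appendices.

**Theorem 4.1.**

*(a) The limit $\Phi(G)=\lim_{\lambda\to\infty}\Phi_\lambda(G)$ exists, uniformly over laws on a fixed bounded interval. Among such laws, $\Phi$ is weakly continuous at each atomless $G$. It commutes with affine maps of the response, and $\phi(p)=\Phi(\mathrm{Bernoulli}(p))$ is continuous.*

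*(b) If $(P_x)$ is regular, then $\hat F_B(x)\to\Phi(P_x)$.*

We call
$$\beta(G)=\Phi(G)-\int y\,dG(y)$$
the *overfitting bias*. It is unchanged by shifts of $G$ and vanishes for symmetric $G$. It depends on $d$ and on the tree parameters, but not on $F$ or $\rho$. Section 5 shows that it can be nonzero.

**Theorem 4.2.** *Let $(P_x)$ be regular and atomless. Put $b(x)=\beta(P_x)$ and $\bar b=Eb(X)$, and let $H$ be the law of $Y-\Phi(P_X)$. Then*
$$\hat F^c\to F+b+\bar b-\beta(H),\qquad \hat F^{\rm cen}\to F+b-\beta(H),\qquad \hat F^{\rm loc}\to F .$$
*In particular, suppose that $Y=F(X)+\epsilon$, where $F$ is continuous and $\epsilon$ is independent of $X$ with a bounded atomless law $G$. Then*
$$\hat F_B\to F+\beta(G),\qquad \hat F^c\to F+\beta(G),\qquad \hat F^{\rm cen}\to F .$$

The last display has a short explanation. The fitted values are shifted by $\beta(G)$. The resampled residuals have the shape of the true noise, so the second forest adds another $\beta(G)$, which is exactly what the bootstrap should report. But the out-of-bag residuals have mean $-\beta(G)$ in the limit, and unless they are centered the two effects cancel.

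The difficulty in the proofs is that the data in a deep node have been selected by all the greedy cuts above it. We use the fact that $2d$ consecutive random cuts occasionally carve out a small box in which the tree starts afresh, in the manner of regeneration for Markov chains [14, 15]. A union bound over all boxes, as in [5], would control the data in such a box only if it held at least of order $\log m$ points. We count whole families of boxes instead. This works with a bounded number of points per box, and at that scale fitted values and estimated residuals can be replaced by their limits.

## 5 Case Studies

We now apply these limits in several settings. The first shows that the distinction in Theorem 4.2 is real for every choice of tree parameters.

**Skewed noise.** Let $G_{p,\xi}$ be the law of $I+\xi U$, where $I$ is Bernoulli$(p)$ and $U$ is an independent uniform variable on $[0,1]$.

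**Proposition 5.1.** *Let $d\ge2$. There is $c=c(d,\alpha)>0$ such that, for every sufficiently small $p$ and some $\xi(p)>0$, we have $\beta(G_{p,\xi})\le-cp$ whenever $0\le\xi\le\xi(p)$.*

A rare high response is isolated by two cuts in one coordinate. Any cut in another coordinate between them leaves it with less than its share of volume. With this noise, centered and with $\xi>0$, both $\hat F_B$ and $\hat F^c$ are inconsistent for every continuous $F$, while $\hat F^{\rm cen}$ is consistent.

**Heteroscedastic noise.** Pooling the residuals can create bias. Take an atomless $G$ with $\beta(G)\ne0$. Let $P_x$ be a uniform law on a small ball and $G$ outside a slightly larger ball, interpolating by mixtures. As the balls shrink, $\beta(H)\to\beta(G)$ by continuity. So on a small enough inner ball $\hat F_B$ is consistent and $\hat F^{\rm cen}$ is not. The estimate $\hat F^{\rm loc}$ is consistent on the whole cube.

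**Other corrections.** Two natural alternatives leave the overfitting bias untouched, and the parametric bootstrap proposed in [1] for classification does not eliminate it.

**Proposition 5.2.** *Let $(P_x)$ be regular.*

*(a) In the atomless case, the boosted forest of [9], which adds to $\hat F_B$ a forest grown on its residuals with fresh subsamples, converges to $F+b$. So does the corrected forest that takes $\epsilon_i^*=\pm\hat\epsilon^o_i$ with independent fair signs.*

*(b) In the binary case, draw the bootstrap responses from Bernoulli$(\hat F_B(X_i))$. The corrected forest then converges to $2\phi(F)-\phi(\phi(F))$. If $d\ge2$, this differs from $F$ for some constant $F$.*

## 6 Conclusion

The resampled residuals in the correction of [1] let the second forest repeat the overfitting of the first. Whether this is put to use depends on centering. With identically distributed noise, Theorem 4.1 also implies that $\hat F_B+\bar\epsilon^o$ is consistent; $\hat F^{\rm cen}$ combines that adjustment with the correction of [1].

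Our results assume bounded responses and $m=o(n)$. They do not cover $\alpha=0$, and the constant in Proposition 5.1 tends to zero with $\alpha$. We have not obtained rates for the corrected estimates, nor measured $\beta$ for noise laws met in practice.

## A Proof of Theorem 4.1

Constants $C$ depend only on $d,\ell,\alpha$ and may change between occurrences. The volume of a box $A$ is $|A|$.

### A.1 Counting families of boxes

A *dyadic box of depth $s$* is a product of dyadic subintervals of $[0,1]$ with volume $2^{-s}$. Every box in the unit cube contains a dyadic box whose sides are at least a quarter of its own.

A family of boxes is *separable* if each subfamily with at least two members can be divided into two nonempty parts by a hyperplane $x_j=t$ that meets none of their interiors. Placing separable families in disjoint nodes of a tree gives a separable family, as does repeatedly halving a box. The first step of the next proof is familiar from dyadic tilings [16].

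**Lemma A.1.** *For $1\le k\le2^s$, the number of separable families of $k$ dyadic boxes of depth $s$ is at most*
$$\Big[C\,\frac{2^s}{k}\Big(1+\log\frac{2^s}{k}\Big)^{2d}\Big]^k .$$

*Proof.* Suppose that such a family lies in a dyadic box $Q$ of depth less than $s$. There is a coordinate in which no member spans $Q$. For a single member this is clear, and otherwise we take the coordinate of a separating hyperplane. Halving $Q$ in that coordinate cuts no member.

Repeat this from the unit cube, discarding empty halves. We obtain a tree of dyadic boxes whose leaves are the members. Its number of edges is at most
$$\sum_{i=1}^s\min(2^i,k)\le E:=k\big(\log_2(2^s/k)+3\big).$$
It consists of $2k-1$ unbranched paths, joined in one of at most $4^k$ patterns. Given the pattern, the family is determined by two further choices. The numbers of halvings of each coordinate along each path can be chosen in at most $\binom{\lfloor E\rfloor+2dk}{2dk}$ ways. The positions of the last box of each path within the first can be chosen in at most $2^E$ ways. Now use $\binom uv\le(eu/v)^v$. ∎

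Call a collection of dyadic boxes of depth $s$ *$\theta$-small* if each of its separable subfamilies has total volume at most $\theta$. The union of a $\theta$-small and a $\theta'$-small collection is $(\theta+\theta')$-small. Suppose that each box is marked with probability at most $\delta$, independently over disjoint boxes. Lemma A.1 with $k=\lceil\theta2^s\rceil$ gives
$$P(\text{the marked boxes are not }\theta\text{-small})\le(C\delta/\theta^2)^{\lceil\theta2^s\rceil}.\tag{1}$$

### A.2 Restarting the tree

Let $\psi(L)\ge0$ be a function of a box $L$ and the data in it. Define
$$h(A)=E\sum_L\frac{|L|}{|A|}\psi(L),$$
where the sum is over the leaves of a tree grown from $A$, and the expectation is over the cuts only.

For $\eta\le1/12$, let $\nu$ be the law of the box $\prod_j[u_j,u_j+w_j]$, with $u_j$ uniform on $[1/3,1/2]$ and $w_j$ uniform on $[\eta,2\eta]$, all independent. Let $\nu_R$ be its image under the coordinatewise affine map from the unit cube to a box $R$. We write $\nu_Rh$ for the average of $h$ under $\nu_R$. Dividing each side of $R$ into $J$ equal parts gives its $J^d$ *cells*.

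**Lemma A.2.** *For $0<\varepsilon\le1/10$ there are $\theta>0$, integers $J,K,N,r\le\varepsilon^{-C}$ with $J\ge100d/\varepsilon$, and weights $\omega_1,\dots,\omega_K\ge0$ with sum in $[1-\varepsilon,1]$. They depend only on $\varepsilon,d,\ell,\alpha$ and have the following property.*

*Let the data be a Poisson process with a covariate density, or an independent selection from finitely many points with distinct coordinates. Let $\eta\in[2/J,4/J]$, $\zeta>0$, $c_k\in[0,1]$ and $s_k=s+kr$. Call a dyadic box $R$ of depth $s_k$ deficient if either*

- *one of its cells has expected count below $N$, or*
- *$\operatorname{diam}R\le\zeta$ and $E\,\nu_R(h\wedge1)<c_k$.*

*If the deficient boxes are $\theta$-small for each $k\le K$, and $s\ge s_0(\varepsilon,\zeta)$, then with probability at least $1-K2^{-\theta2^s}$,*
$$h([0,1]^d)\ge\sum_k\omega_kc_k-2\varepsilon .$$

*Proof.* Let $a\ge2$ be the least integer with $9\cdot2^{-a}/\alpha\le\varepsilon^2/4$, and set $\theta=\varepsilon^22^{-a-2d-3}$.

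*Step 1: fixing the data.* Call $R$ *bad* if one of its cells holds at most $\ell$ points, or if $\operatorname{diam}R\le\zeta$ and $\nu_Rh<c_k-\varepsilon$. Two independent draws from $\nu$ intersect with probability at most $24\eta$, and values of $h$ on disjoint boxes are independent. Hence $\operatorname{Var}\nu_R(h\wedge1)\le96/J$.

If $N\ge2\ell$, Chebyshev's inequality shows that a box that is not deficient is bad with probability at most $96/(J\varepsilon^2)+4J^d/N$. Choose $J$ and then $N$ to make this at most $\theta^2/(2C)$, with $C$ as in (1). Then, with the stated probability, the bad boxes are $2\theta$-small for every $k$. Fix such data.

Let $A_0=[0,1]^d$. Obtain $A_{t+1}$ by cutting $A_t$ and choosing a child with probability proportional to its volume, staying put once a leaf $A_\infty$ is reached. This is a Markov chain, and $E[\psi(A_\infty)\mid A_t]=h(A_t)$.

Put $v_k=2^{a+2d-s_k}$, and let $\tau_k$ be the first time that $|A_t|\le v_k$ or $A_t$ is a leaf. Call level $k$ *usable* if $A_{\tau_k}$ has volume in $[2^{-a}v_k,v_k]$, has diameter at most $\zeta$, and contains a dyadic box of depth $s_k$ that is not bad.

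*Step 2: each level is usable with probability at least $1-\varepsilon^2$.* Call a node *sparse* if it contains a box of one third its volume holding at most $\ell$ points. Leaves are sparse. In any node that is not sparse, the range of the data covers the middle third of every side. So each given side is cut in its middle third with probability at least $\alpha/(3d)$. We bound four probabilities by $\varepsilon^2/4$.

(i) A sparse node of volume above $v_k$ contains a dyadic box that occupies a fraction at least $4^{-d}/3$ of it and holds at most $\ell$ points. Halving this box down to depth $s_k$ gives bad boxes. In any tree, the maximal such nodes therefore have total volume at most $3\cdot4^d\cdot2\theta\le\varepsilon^2/4$. This bounds the probability that the chain meets one.

(ii) For $i\ge0$, the expected number of visits to non-sparse nodes with volume in $((3/2)^iv_k,(3/2)^{i+1}v_k]$ is at most $3/\alpha$. Each visit leads to a child of volume below $2^{-a}v_k$ with probability at most $2^{-a}(2/3)^i$. The total is at most $9\cdot2^{-a}/\alpha$.

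(iii) Let $t=\lfloor s/2\rfloor$. Then $P(|A_t|\le v_k)\le2^tv_k$. The expected length of any side of $A_t$, on the event that no earlier node is sparse, is at most $(1-\alpha/(9d))^t$. So for large $s$, the probability that the event in (i) does not occur and $\operatorname{diam}A_{\tau_k}>\zeta$ is at most $\varepsilon^2/4$.

(iv) In a given tree, the possible values of $A_{\tau_k}$ are disjoint. Those with volume in $[2^{-a}v_k,v_k]$ contain a dyadic box of depth $s_k$. At most $2\theta2^{s_k}$ of them contain only bad ones, and these have total volume at most $2\theta2^{a+2d}=\varepsilon^2/4$.

*Step 3: regeneration.* At a usable level, write $A=A_{\tau_k}$, and choose by a fixed rule a box $R\subset A$ of depth $s_k$ that is not bad. For $S$ in the support of $\nu_R$, consider the path that makes $2d$ random cuts along the faces of $S$, in a fixed order, and ends in $S$. Each cut has a cell of $R$ on both sides within the current node. So that node is not a leaf, and the threshold lies in the range of its data.

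In coordinates relative to $R$, such paths have density at least
$$(\alpha/d)^{2d}\,(|R|/|A|)^2\,|S|/|A|,$$
while $\nu$ has density $(6/\eta)^d$. The law of the next $2d$ steps therefore dominates $q$ times the law induced by $\nu_R$, where
$$q=\big(\alpha/(dJ)\big)^{2d}\,6^{-d}\,2^{-3(a+2d)} .$$
Let $\chi_k\in[0,1]$ be the density of this smaller measure with respect to the law of those steps, evaluated along the chain. At an unusable level put $\chi_k=q$.

Take the least $r$ with $2^r>2^{a+2d}J^d$. Then $|S|>v_{k+1}$, so $\chi_k$ is determined by the chain up to time $\tau_{k+1}$. Given the chain up to $\tau_k$, the mean of $\chi_k$ is always $q$. At a usable level, the conditional mean of $\chi_k\psi(A_\infty)$ is $q\,\nu_Rh\ge q(c_k-\varepsilon)_+$. Since $\sum_k\chi_k\prod_{j<k}(1-\chi_j)\le1$, we obtain
$$E\psi(A_\infty)\ge\sum_{k\le K}q\,(c_k-\varepsilon)_+\big[(1-q)^{k-1}-\varepsilon^2\big].$$
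Take $\omega_k=q(1-q)^{k-1}$ and $K=\lceil q^{-1}\log(1/\varepsilon)\rceil$, so that $qK\varepsilon^2\le\varepsilon$. All the integers chosen are polynomial in $1/\varepsilon$. ∎

### A.3 Existence and continuity of $\Phi$

Let $G$ be supported on $[0,1]$, let $\psi$ be the leaf mean, and put $M=4^d2^{Kr}N$. For every large $\lambda$ we can choose $s$ and $\eta\in[2/J,4/J]$ with $\lambda2^{-s}\eta^d=M$. Every cell then has expected count at least $N$. The tree commutes with rescaling of the coordinates, so for $R$ of depth $s_k$,
$$E\,\nu_Rh=E\,\Phi_{M2^{-kr}V}(G)=:c_k,$$
where $V$ is a product of $d$ independent uniform variables on $[1,2]$. This number depends on neither $R$ nor $\lambda$, and no box is deficient.

Apply Lemma A.2 with $\zeta=\sqrt d$ to $\psi$ and to $1-\psi$. This gives $|\Phi_\lambda(G)-\sum_k\omega_kc_k|\le4\varepsilon$ for all $\lambda$ beyond a threshold that does not depend on $G$. Hence $\Phi_\lambda$ is uniformly Cauchy. The limit commutes with affine maps because cuts are invariant under $y\mapsto uy+v$ for $u\ne0$, and the probability of an empty sample tends to zero.

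For a finite data set $D$ in the unit cube, let $\bar T_D$ be the prediction averaged over the cuts. Call $D$ *generic* if its covariates are interior with distinct coordinates and, in each subset of $D$, distinct bipartitions have distinct gains. Near a generic $D$, the coordinate orderings and the maximizing cuts in every subset do not change. Midpoints, and the probabilities that a random cut falls in a given gap, vary continuously. Hence

$$D\mapsto\bar T_D\in L^1\ \text{ is bounded, and continuous at each generic }D.\tag{2}$$

The difference between the gains of two distinct bipartitions is a nonzero polynomial in the responses. So a Poisson sample with atomless $G$ is almost surely generic. When responses are restricted to $\{0,1\}$ they are locally constant, and (2) needs no condition on gains. Thus each $\Phi_\lambda$ has the continuity properties in part (a), and so does their uniform limit.

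### A.4 Perturbed responses

The next result is the form of part (b) that the bootstrap requires.

**Lemma A.3.** *Let $(X_i,Z_i)$ be independent and identically distributed, with regular conditional laws $Q_x$. Let $Z'_1,\dots,Z'_n$ be uniformly bounded random variables, binary in the binary case, that may depend on these pairs in any way. Suppose that $n^{-1}\sum_iE|Z'_i-Z_i|\to0$. Let $\tilde F$ be the average, over subsamples and cuts, of a tree grown on $m$ of the pairs $(X_i,Z'_i)$. Then $\tilde F(x)\to\Phi(Q_x)$.*

*Proof.* Rescale the responses to $[0,1]$. It suffices to prove convergence in $L^1$. Condition on all the pairs, let $g(x)$ be the sign of $\Phi(Q_x)-\tilde F(x)$, and put
$$\psi(L)=\frac12+\frac1{2|L|}\int_Lg(x)\big(\bar Z'_L-\Phi(Q_x)\big)dx\in[0,1],$$
where $\bar Z'_L$ is the leaf mean. The average of $h([0,1]^d)$ over subsamples is $\frac12-\frac12\int|\tilde F-\Phi(Q_x)|\,dx$.

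We apply Lemma A.2 to the selection that keeps each pair independently with probability $m/n$. Take $\eta=2/J$, $c_k=\frac12-\varepsilon$ and $s=\lfloor\log_2m\rfloor-s^*$, where $s^*$ is a large constant. Suppose that the deficient boxes are $\theta$-small. Then $h([0,1]^d)\ge\frac12-4\varepsilon$, except with probability exponentially small in $m$. Conditioning the selection to have size $m$ multiplies this probability by $O(\sqrt m)$. Hence $\int|\tilde F-\Phi(Q_x)|\,dx\le8\varepsilon+o(1)$.

It remains to show that the deficient boxes are $\theta$-small with probability tending to one. We choose $s^*$ first, then $\zeta$ and a tolerance $\delta$, and then let $n\to\infty$.

*Most boxes are typical.* For $R$ of depth $s_k$ we have $2^{s^*-Kr}\le m|R|\le2^{s^*+1}$. Let $\mu_R$ and $\bar\mu_R$ be the restrictions to $R\times[0,1]$ of
$$\frac mn\sum_i\delta_{(X_i,Z'_i)}\qquad\text{and}\qquad m\rho(x)\,dx\,Q_x(dz),$$
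with $R$ rescaled to the unit cube. Call $R$ *typical* if their bounded Lipschitz distance is at most $\delta$.

Replacing $Z'$ by $Z$ moves $\mu_R$ by at most $(m/n)\sum_{X_i\in R}|Z'_i-Z_i|$. Uniformly over disjoint families, this exceeds $\delta/2$ for only $o_P(m)$ boxes, which have total volume $o_P(1)$.

After this replacement, let the number of pairs be Poisson with mean $n$. Chebyshev's inequality, applied to a finite net of test functions, shows that the distance exceeds $\delta/2$ with probability $O(m/n)$. These events are independent over disjoint boxes. By (1), and conditioning on there being $n$ pairs, the boxes concerned fail to be $\theta/2$-small with probability at most $O(\sqrt n)\,\big(O(m/n)\big)^{cm}$ for some $c>0$. This tends to zero. So the atypical boxes are $\theta$-small with probability tending to one.

*Typical boxes are not deficient.* The condition on cell counts holds if $s^*$ is large and $\delta$ is small, since $\rho$ is bounded below. Suppose also that $\operatorname{diam}R\le\zeta$. Let $x_0$ be the center of $R$ and $\lambda=m|R|\rho(x_0)$. As $\delta,\zeta\to0$, the distance from $\mu_R$ to $\lambda\,\mathrm{Leb}\otimes Q_{x_0}$ and the oscillation of $\Phi(Q_x)$ on $R$ tend uniformly to zero.

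The pairs $(\lambda,x_0)$ range over a compact set. An independent selection whose probabilities vanish and whose intensity converges weakly tends to the corresponding Poisson process. So by (2), as $\delta,\zeta,m/n\to0$, uniformly in $R$ and in $|g|\le1$,
$$E\,\nu_Rh=\frac12+\frac12E_w\int_{[0,1]^d}E_u\,g_R(u+wy)\,\big(\bar T_{\lambda w_1\cdots w_d}(y)-\Phi(Q_{x_0})\big)\,dy+o(1).$$
Here $g_R$ is $g$ in the coordinates of $R$, and $wy$ is the coordinatewise product. The function $\bar T_{\lambda'}$ is the mean prediction for a Poisson sample of intensity $\lambda'$ with responses from $Q_{x_0}$.

Since each $u_j$ is uniform on an interval of length $1/6$, replacing $E_ug_R(u+wy)$ by $E_ug_R(u)$ changes it by at most $24d\eta$. Therefore
$$\Big|E\,\nu_Rh-\frac12\Big|\le12d\eta+\frac12\sup_{\lambda'\ge\lambda\eta^d}\big|\Phi_{\lambda'}(Q_{x_0})-\Phi(Q_{x_0})\big|+o(1).$$
The first term is below $\varepsilon/3$. By part (a), so is the second once $s^*$ is large. Thus $R$ is not deficient. ∎

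Taking $Z'_i=Z_i=Y_i$ proves part (b), because averaging $B$ bounded trees adds a mean squared error of order $1/B$. ∎

## B Proof of Theorem 4.2 and Proposition 5.2

Put $f(x)=\Phi(P_x)=F(x)+b(x)$, which is continuous, and $e_i=Y_i-f(X_i)$.

The out-of-bag prediction at $X_i$ is a forest on the other $n-1$ observations, evaluated at an independent point. Its number of trees tends to infinity in probability. It differs from $\hat F_B(X_i)$ by $O(m/n)$ in mean. Theorem 4.1 therefore gives
$$E|\hat F_B(X_i)-f(X_i)|\to0,\qquad E|\hat\epsilon^o_i-e_i|\to0.\tag{3}$$

**Pooled residuals.** Let $\hat H$ be the empirical law of the $\hat\epsilon_i^o$, and let $W_1$ denote the Wasserstein distance. By (3) and the law of large numbers, $EW_1(\hat H,H)\to0$. With independent uniform variables $U_i$, the responses of one bootstrap tree and their limits can be written through quantile functions as
$$Z'_i=\hat F_B(X_i)+\hat H^{-1}(U_i),\qquad Z_i=f(X_i)+H^{-1}(U_i).$$
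Then $E|Z'_i-Z_i|\to0$. The law $H$ is atomless, so Lemma A.3 applies, with limit $f+\Phi(H)$.

By Jensen's inequality, averaging over the $U_i$ does not increase the error. Given the data and the first forest, the bootstrap trees are independent and bounded, so using $B_o$ of them adds a mean squared error $O(1/B_o)$. Since $H$ has mean $-\bar b$,
$$\hat F^o\to f-\bar b+\beta(H).$$
This gives the limit of $\hat F^c$. Adding $\bar\epsilon^o\to-\bar b$ gives that of $\hat F^{\rm cen}$.

**Local residuals.** Let $H_x$ be the law of $Y-f(x)$ given $X=x$. Let $\hat H_i$ and $\tilde H_i$ be the empirical laws of the $\hat\epsilon^o_j$ and of the $e_j$ over the cube containing $X_i$. Summing over cubes gives
$$\sum_iW_1(\hat H_i,\tilde H_i)\le\sum_j|\hat\epsilon^o_j-e_j| .$$
Given the covariates, the $e_j$ in that cube are independent, with laws uniformly close to $H_{X_i}$. Their number tends to infinity in probability. Hence $EW_1(\hat H_i,H_{X_i})\to0$, and centering at most doubles this distance.

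The same coupling now applies, with $Q_x$ the conditional law of $f(x)+Y-F(x)$. Since $\Phi(Q_x)=f(x)+b(x)$, we get $\hat F^{\rm loc}\to2f-(f+b)=F$.

For identically distributed noise, $H$ and every $P_x$ are shifts of $G$. So $b=\bar b=\beta(H)=\beta(G)$, which completes the proof of Theorem 4.2. ∎

**Proposition 5.2.** For the boosted forest, let $Z'_i$ be the residuals, in-sample or out-of-bag, and let $Z_i=e_i$. By (3) and Lemma A.3, the second forest tends to $\Phi(H_x)=0$. For random signs take $Z_i=f(X_i)\pm e_i$. Its conditional law is symmetric about $f(x)$, so $\hat F^o\to f$.

In the binary case take $Z'_i=1\{U_i\le\hat F_B(X_i)\}$ and $Z_i=1\{U_i\le\phi(F(X_i))\}$. This gives $\hat F^o\to\phi(\phi(F))$. If $2\phi(p)-\phi(\phi(p))=p$ for all $p$, every orbit of $\phi$ would be an infinite arithmetic progression in $[0,1]$. That would force $\phi(p)=p$ for all $p$, contrary to Proposition 5.1 with $\xi=0$. ∎

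## C Details of the Case Study on Skewed Noise

We prove Proposition 5.1. Consider a Poisson sample of intensity $\lambda$, and call a point *high* if $I=1$ and *low* otherwise. A high point $i$ in a leaf $L$ receives the weight $W_i=\lambda|L|/\#L$, where $\#L$ is the number of points in $L$. Write
$$\langle u(W)\rangle_\lambda=\frac1{\lambda p}E\sum_{i\ \rm high}u(W_i).$$
By the Mecke formula, this is the expectation of $u(W)$ for one extra high point at a uniform position. Also $\Phi_\lambda(G_{p,\xi})\le p\langle W\rangle_\lambda+\xi$.

Put
$$\kappa=1-\tfrac16(\alpha/6)^d,\qquad\Lambda=\log(1/p),\qquad M=(\log\Lambda)^2 .$$
In this appendix $o(1)$ refers to $p\to0$. Taking $\xi(p)\le p^2$, it suffices to show that $\limsup_{\lambda\to\infty}\langle W\rangle_\lambda\le\kappa+o(1)$.

**Step 1: large weights.** Consider the leaves of volume above $M/\lambda$ that hold a high point. In each, choose a dyadic box with sides at least a quarter of those of the leaf. This box holds at most $\ell$ points, and the high point lies in its sevenfold concentric dilate.

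Let $k_s$ of these boxes have depth $s$, and put $t=\lambda2^{-s}\ge4^{-d}M$. High and low points form independent Poisson processes. So the probability that $k$ given disjoint boxes each hold at most $\ell$ low points, and have distinct high points in their dilates, is at most $(Cpe^{-t/2})^k$. For $k\ge\lambda pe^{-t/4}$ and small $p$, Lemma A.1 gives
$$P(k_s\ge k)\le\big[Ce^{-t/4}(1+\Lambda+t)^{2d}\big]^k\le2^{-k}.$$
Thus $Ek_s\le\lambda pe^{-t/4}+1$.

The weights in each such leaf sum to at most $4^dt$. Depths with $t\le\sqrt\lambda$ therefore contribute at most $o(1)\lambda p+O(\sqrt\lambda)$ to $E\sum_iW_i$. The probability that some dyadic box with $t>\sqrt\lambda$ holds at most $\ell$ points decays faster than any power of $\lambda$, and $\sum_iW_i\le\lambda$. Hence
$$\limsup_{\lambda\to\infty}\,\langle W1\{W>M\}\rangle_\lambda=o(1).\tag{4}$$

**Step 2: samples with few high points.** We show that
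$$\langle W\wedge M\rangle_\lambda\le\kappa+o(1)\qquad\text{uniformly for }1\le\lambda p\le e^{\sqrt\Lambda}.\tag{5}$$
Add a high point $z$. We may discard events of probability $o(1/M)$. Set
$$\Delta=e^{-3\sqrt\Lambda},\qquad t_0=2\lceil\Lambda^{3/4}\rceil,\qquad\gamma=\Delta16^{-t_0}=p^{o(1)},\qquad\delta=p^{1/2}.$$
By Markov's inequality, we may assume that there are at most $p^{-2}$ points. We may likewise assume that in each coordinate the high points are more than $\Delta$ from one another and from $0$ and $1$. By Chernoff's bound on a grid of mesh $p$, we may assume that every box $A$ with $|A|\ge p^{3/4}$ holds $(1+o(1))\lambda|A|$ low points.

Gains computed from the indicators $I$ of at most $p^{-2}$ points take finitely many values. So for $\xi(p)$ small enough, every greedy cut also maximizes the gain for $I$ among its candidates. In a node with a high point, that gain is strictly convex in the rank of the cut along a run of low points. Every greedy cut in such a node is therefore adjacent to a high point, as observed for entropy in [17].

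*An ideal path.* We describe the nodes containing $z$ by ideal boxes, starting from the unit cube. A greedy cut is chosen among those immediately left or right of a high point. It divides the data as usual, but the new face is placed at the coordinate of that high point. A random threshold is drawn uniformly on the side of the ideal box. The path stops at time $t_0$, or when the distance from $z$ to some face falls in $(0,\gamma)$, or when $z$ is *isolated*, meaning that cuts adjacent to it have been made on both sides in one coordinate.

The first two ways of stopping can be discarded. Each random cut multiplies one distance from $z$ to a face by a fresh uniform variable. So every nonzero distance is at least $\Delta$ times the product of $t_0$ independent uniform variables. This product is below $16^{-t_0}$ with probability at most $2^{-t_0}$, by Markov's inequality for its power $-1/2$.

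Each step also multiplies the expected length of each side by at most $1-\alpha/(9d)$. So, outside a discarded event, all sides are below $\Delta$ at time $t_0/2$ if the path is still running. Then $z$ is the only high point, and $d+1$ more greedy cuts isolate it. They occur by time $t_0$ outside another discarded event.

Before isolation, all sides are at least $\gamma$. So every slab of thickness $\delta$ across the ideal box holds many low points. It follows that the node is not a leaf, that its high points are separated by low points in each coordinate, and that its data cover all but $2\delta$ of each side. We can therefore couple the true and ideal paths to hold the same data, except with probability $2t_0\delta/\gamma$. Their faces then differ by at most $\delta$.

*The weight of $z$.* Let $\mathcal G$ record the data and the random choices of the ideal path, with one exception. When coordinate $j$ of a low point lies in $(z_j-\delta,z_j)$ or $(z_j,z_j+\delta)$, only the interval is recorded. Ideal faces and candidate cuts lie at distance $0$ or at least $\gamma>\delta$ from $z$. So the ideal path is $\mathcal G$-measurable. Given $\mathcal G$, the unrecorded coordinates are independent and uniform on their intervals.

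Suppose that $z$ is isolated in coordinate $j$. Let $\sigma_1\ge\sigma_2$ be the cross-sectional volumes of the ideal box at the two cuts concerned. Let $n_1,n_2$ count the low points of those nodes in the corresponding slabs of thickness $\delta$ beside $z$. We may restrict to the $\mathcal G$-measurable event that $n_i=(1+o(1))\lambda\sigma_i\delta$.

Each threshold lies halfway to the nearest of these points, at conditional mean distance $\delta/(2(n_i+1))$ from $z_j$. The leaf holds $z$ alone and has cross-section $(1+o(1))\sigma_2$. So, outside the discarded events, $W$ is bounded by a variable whose mean given $\mathcal G$ is at most
$$(1+o(1))\,\frac{1+\sigma_2/\sigma_1}{2}.$$

At most $d$ cuts adjacent to $z$ precede the isolating one. Since $d\ge2$, each is followed immediately by a random cut in the middle third of another coordinate with conditional probability at least $\alpha/6$. If this happens every time, then $\sigma_2/\sigma_1\le2/3$. This proves (5).

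**Step 3: large samples.** Apply Lemma A.2 with $\varepsilon=M^{-2}$, $\eta=2/J$, $\zeta=\sqrt d$ and
$$\psi(L)=\frac1{\lambda p|L|}\sum_{i\in L,\ i\ \rm high}(1-W_i/M)_+ .$$
For a box $S$ with $\lambda'=\lambda|S|$, scaling gives $Eh(S)=1-\langle W\wedge M\rangle_{\lambda'}/M$. Moreover, $h(S)$ is at most the number of high points in $S$ divided by its mean $\lambda'p$. So
$$E\big(h(S)\wedge1\big)\ge Eh(S)-(\lambda'p)^{-1/2}.$$

Let $s$ be the largest integer with $\lambda p2^{-s_K}J^{-d}\ge\max(N,\varepsilon^{-2})$. For small $p$, every box drawn in the lemma then has
$$\varepsilon^{-2}\le\lambda'p\le\exp(\varepsilon^{-C})\le e^{\sqrt\Lambda}.$$
By (5), no box is deficient when $c_k=1-(\kappa+o(1))/M-\varepsilon$. Letting $\lambda\to\infty$ and using $h\ge0$, we obtain
$$\limsup_{\lambda\to\infty}\,\langle W\wedge M\rangle_\lambda\le\kappa+o(1)+4\varepsilon M=\kappa+o(1).$$
Together with (4), this proves the proposition with $c=(1-\kappa)/2$. ∎
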